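# A short proof of the price of bandit feedback for mistake-bounded online multiclass learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

Long showed that, in online learning with $k$ labels, replacing the correct label by right-or-wrong feedback can multiply the optimal mistake bound by about $k\ln k$, and by no more. We give a short, self-contained proof. The lower bound comes from one random construction, analyzed with union bounds, and an adversary whose inputs are fixed in advance. The proof also gives a sharper statement: for each fixed $M\ge 2$, the largest bandit mistake bound of a class with standard mistake bound $M$ is $(M-1+o(1))\,k\ln k$.

**Keywords:** Mistake bounds, multiclass classification, bandit feedback, probabilistic method.

## 1. Introduction

In the mistake-bound model (Littlestone, 1988), a deterministic algorithm knows a class $F$ of functions from a set $X$ to a set $Y$ of $k$ labels, but not the target $f\in F$. It is shown inputs $x_1,x_2,\ldots$ one at a time, and predicts each $f(x_t)$. After a prediction, it is told

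- the value $f(x_t)$, in the *standard model*, or
- only whether it was right, in the *bandit model*.

Write $\mathrm{opt}_{\mathrm{std}}(F)$ and $\mathrm{opt}_{\mathrm{bandit}}(F)$ for the least worst-case number of mistakes achievable in each model.

Improving on Auer and Long (1999), Long (2020) proved that every $F$ satisfies
$$\mathrm{opt}_{\mathrm{bandit}}(F)\le(1+o(1))(k\ln k)\,\mathrm{opt}_{\mathrm{std}}(F). \tag{1}$$
His main theorem says that the constant 1 is optimal. Most of the work lies in the lower bound, which uses linear functions over a prime field. A variance calculation and Chebyshev's inequality show that every large set of candidate targets is split almost evenly by some input. The adversary finds such an input in each round, and a recurrence tracks the number of surviving candidates. The pairwise independence lemma behind the variance calculation fails for proportional vectors; Geneson (2021) found this and repaired the proof with a case analysis of covariances.

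Here we choose the adversary first and build the class to fit it. The adversary presents each input a fixed number of times and always answers "no". The class only has to contain one function that avoids all the rejected guesses, and a random error-correcting code does. No finite fields, variances, splitting lemma or recurrence are needed, and $k$ need not be prime.

**Previous work.** For fixed $M=\mathrm{opt}_{\mathrm{std}}(F)$, the arguments of Long (2020) and Geneson (2021) place the worst-case coefficient of $k\ln k$ between $M-2$ and $M$. For $M=2$, Geneson and Tang (2024) proved an upper bound of $\lceil k\ln k\rceil+2k$ and a lower bound of $\Omega(k\ln k)$, the latter again by a second-moment argument for linear functions. Geneson, Li and Tang (2025) used partial orders to construct classes matching (1) up to a constant factor. To our knowledge, the exact coefficient $M-1$ is new for every $M\ge2$.

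Our class is a randomized form of the greedy code of Gilbert (1952). We need it to be a hitting set for combinatorial rectangles, a notion studied by Linial et al. (1997). Repeating an input many times while answering "no" also appears in Geneson and Tang (2024). The upper bound is essentially Long's: it is a weighted majority vote (Littlestone and Warmuth, 1994; Auer and Long, 1999) with his choice of weights. We let subsets of $F$ vote instead of copies of an algorithm, and we count the last few mistakes separately, as Geneson and Tang did for $M=2$.

## 2. Preliminaries and main results

### 2.1 Definitions

Let $Y=\{0,\ldots,k-1\}$. Let $\mathrm{opt}_{\mathrm{bs}}(k,M)$ be the largest value of $\mathrm{opt}_{\mathrm{bandit}}(F)$ among all $X$ and all $F\subseteq Y^X$ with $\mathrm{opt}_{\mathrm{std}}(F)=M$. Throughout, $o(1)$ refers to $k\to\infty$.

### 2.2 Results

**Theorem 1** *For every integer $M\ge2$,*
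$$\lim_{k\to\infty}\frac{\mathrm{opt}_{\mathrm{bs}}(k,M)}{k\ln k}=M-1. \tag{2}$$
*Consequently,*
$$\lim_{M\to\infty}\lim_{k\to\infty}\frac{\mathrm{opt}_{\mathrm{bs}}(k,M)}{kM\ln k}=1. \tag{3}$$

Long's main theorem is (3) with upper limits in place of limits.

### 2.3 The extremal case

Fix an integer $M\ge2$ and a real number $c$ with $0<c<M-1$. For large $k$, put
$$b=\left\lceil \frac{k}{\ln k}\right\rceil,\qquad L=\lceil c\ln^2k\rceil,\qquad N=\left\lfloor\frac{(k-b)^M}{2L^M}\right\rfloor,$$
and let $X=\{1,\ldots,L\}$.

Draw $f_1,\ldots,f_N$ independently and uniformly from $Y^X$. *Discard* $f_i$ if it agrees with one of $f_1,\ldots,f_{i-1}$ on at least $M$ inputs, and *keep* it otherwise. Let $F$ be the set of functions kept.

Whatever the draws,
$$\mathrm{opt}_{\mathrm{std}}(F)\le M. \tag{4}$$
To see this, predict with any member of $F$ consistent with the labels seen so far. Mistakes then occur at distinct inputs. Two members of $F$ agree on fewer than $M$ inputs, so after $M$ mistakes only the target is consistent.

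## 3. Lower bound

A *box* is a set of the form $\{f\in Y^X: f(x)\in R_x\text{ for all }x\in X\}$, where each $R_x\subseteq Y$ has $k-b$ elements. There are at most $2^{kL}$ boxes.

**Lemma 2** *For all large $k$, with positive probability, $F$ meets every box.*

**Proof:** Fix a box $R$ and condition on any values of $f_1,\ldots,f_{i-1}$. The draw $f_i$ lands in $R$ with probability
$$q=(1-b/k)^L=k^{-c+o(1)}.$$
Given that it does, its values are independent, and each is uniform on a set of $k-b$ labels. There are fewer than $N$ earlier draws and at most $L^M$ sets of $M$ inputs, so $f_i$ is then discarded with probability at most
$$\frac{NL^M}{(k-b)^M}\le\frac12 .$$
Thus, whatever the earlier draws were, with probability at least $q/2$ the function $f_i$ lands in $R$ and is kept. It follows that $F$ misses $R$ with probability at most $(1-q/2)^N\le e^{-qN/2}$, and so
$$\mathbf{Pr}(F\text{ misses some box})\le 2^{kL}e^{-qN/2}.$$
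This tends to 0, because $kL=k^{1+o(1)}$, while $qN=k^{M-c+o(1)}$ and $M-c>1$. ∎

**Lemma 3** *If $F$ meets every box, then $\mathrm{opt}_{\mathrm{bandit}}(F)\ge ck\ln k$.*

**Proof:** Given any algorithm, present each $x\in X$ exactly $b$ times and answer "no" every time. At most $b$ labels are rejected at each input, so some box consists of functions that avoid every rejected guess. Take a member of $F$ in this box as the target. Then all the answers were true, and the algorithm made $bL\ge ck\ln k$ mistakes. ∎

## 4. Upper bound

**Lemma 4** *Let $k\ge3$ and $M\ge1$. For any set $X$ and any nonempty $F\subseteq Y^X$ with $\mathrm{opt}_{\mathrm{std}}(F)\le M$,*
$$\mathrm{opt}_{\mathrm{bandit}}(F)\le k+k\cdot\frac{(M-1)\ln k+M\ln\ln k}{1-1/\ln k}.$$

For fixed $M$, the right side is $(M-1+o(1))\,k\ln k$. It is also at most $Mk(\ln k+\ln\ln k)/(1-1/\ln k)$, which gives (1) uniformly in $F$.

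**Proof:** Let $\lambda=k\ln k>k$, and give each nonempty $V\subseteq F$ the weight $\lambda^{\mathrm{opt}_{\mathrm{std}}(V)}$. Singletons have weight 1, and all larger sets have weight at least $\lambda$.

The *vote* of $V$ on $x$ is the prediction that an optimal standard algorithm for $V$ makes when $x$ is its first input. For any other label $y$, the set $V_y=\{f\in V:f(x)=y\}$ is empty or satisfies
$$\mathrm{opt}_{\mathrm{std}}(V_y)\le\mathrm{opt}_{\mathrm{std}}(V)-1, \tag{5}$$
because that algorithm, having erred on $(x,y)$, must learn $V_y$ with its remaining mistakes.

The bandit algorithm keeps a list of nonempty subsets of $F$, initially just $F$. On input $x$, it predicts a label $\hat y$ whose voters in the list have the greatest total weight. If it is right, nothing changes. If it is wrong, each $V$ that voted for $\hat y$ is replaced by the nonempty sets $V_y$ with $y\ne\hat y$. Some set in the list always contains the target.

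Let $W$ be the total weight of the list, so that initially $W\le\lambda^M$. On a mistake, the replaced sets weigh at least $W/k$ together, and by (5) their replacements weigh at most $k/\lambda=1/\ln k$ times as much. So $W$ is multiplied by at most $1-\delta\le e^{-\delta}$, where $\delta=(1-1/\ln k)/k$.

After $\lfloor\delta^{-1}\ln(\lambda^M/k)\rfloor+1$ mistakes we have $W<k$, so the list consists of at most $k-1$ singletons. Each later mistake deletes at least one of them and adds nothing. The total number of mistakes is therefore at most $k+\delta^{-1}\ln(\lambda^M/k)$, which is the stated bound. ∎

## 5. Putting it together

Fix $M\ge2$. Lemma 4 gives $\mathrm{opt}_{\mathrm{bs}}(k,M)\le(M-1+o(1))\,k\ln k$.

For the other direction, take any $c$ with $M-2<c<M-1$. For all large $k$, (4) and Lemmas 2 and 3 give a class $F$ with $\mathrm{opt}_{\mathrm{std}}(F)\le M$ and $\mathrm{opt}_{\mathrm{bandit}}(F)\ge ck\ln k$. Its standard mistake bound is exactly $M$ when $k$ is large, since otherwise Lemma 4, applied with $M-1$, would give $\mathrm{opt}_{\mathrm{bandit}}(F)\le(M-2+o(1))\,k\ln k$. Hence $\mathrm{opt}_{\mathrm{bs}}(k,M)\ge ck\ln k$.

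Letting $c$ increase to $M-1$ proves (2). Dividing by $M$ and letting $M\to\infty$ proves (3). ∎

## 6. Two open problems

Our extremal class is random. Is there a simple explicit class that attains the coefficient $M-1$? In particular, do the linear functions on $GF(p)^M$ attain it?

Theorem 1 identifies only the leading term. For fixed $M\ge2$, is $\mathrm{opt}_{\mathrm{bs}}(k,M)=(M-1)\,k\ln k+O(k)$?
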